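# THE SMOOTHNESS THRESHOLD FOR GRADIENT ESTIMATION FOLLOWING A ROBBINS-MONRO EXPERIMENT

Claude

*Autonomous unpublished manuscript*

Running Head: Robbins-Monro gradient estimation

AMS subject classification: Primary 62L20; Secondary 62G20; 62J05

Keywords and Phrases: stochastic approximation, stochastic regression, nonexistence of consistent estimators

## Abstract

Frees and Ruppert showed that a Robbins-Monro experiment with gain $D/n$ yields a consistent estimate of the gradient matrix $\dot M(\theta)$ at the root, when the eigenvalues of $D\dot M(\theta)$ exceed $1/2$. We determine how far this condition can be relaxed. Let $\lambda>0$ and $\Lambda$ be the smallest and largest real parts of these eigenvalues, and let $M$ have Hölder smoothness $s>1$.

If $s\lambda<\min(\Lambda,1/2)$, no estimator is consistent. This holds even when the root is known, the errors are normal with known covariance, and the gradient is known to be one of two suitably chosen matrices. If $s\lambda>\min(\Lambda,1/2)$, the design converges, and the eigenvalues satisfy a generic nonresonance condition, then a polynomial least-squares estimator is strongly consistent under the usual martingale conditions on the errors.

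Thus, for nonresonant gradients in two or more dimensions, $1/2$ can be replaced by $1/(2s)$ and by nothing smaller. A quadratic example shows that nonresonance cannot be omitted.

## §1. Introduction

Let $M$ be a measurable map of $R^p$ into itself with root $\theta$. Suppose that we observe

$$Y_n=M(X_n)+\varepsilon_n \tag{1.1}$$

at design points generated by the algorithm of Robbins and Monro (1951),

$$X_{n+1}=X_n-n^{-1}DY_n , \tag{1.2}$$

where $D$ is a known nonsingular matrix. Write $B=\dot M(\theta)$ and $A=DB$. Let $\lambda$ and $\Lambda$ be the smallest and largest real parts of the eigenvalues of $A$.

Frees and Ruppert (1986) proposed treating (1.2) only as a design and fitting a hyperplane to the data afterwards. For symmetric $D$ and positive definite $B$ with $\lambda>1/2$, they proved that the fitted slope converges to $B$ at the rate $(\log n)^{-1/2}$. Their estimator of $\theta$ and their confidence ellipsoid both use this slope. They also observed, for $p=1$, that a mistuned gain spreads out the design and improves the slope estimate.

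The condition $\lambda>1/2$ involves the unknown $B$, so the experimenter cannot be sure that it holds. When it fails, the design is spread out still more, and one might expect $B$ to be easier to estimate. We show that for $p\ge2$ it may instead be impossible to estimate. If $M$ has smoothness $s$, the deciding condition is

$$s\lambda>\min(\Lambda,\,1/2). \tag{1.3}$$

Informally, the reason is as follows. For $\lambda<1/2$ the slowest coordinate of $X_n-\theta$ has size close to a random multiple of $n^{-\lambda}$, and so it acts as a clock. A nonlinear term depending on this coordinate can add to the responses a nearly arbitrary smooth function of $\log n$, of size $n^{-s\lambda}$. The gradient in the fastest direction must be read from movements of size $n^{-\min(\Lambda,1/2)}$. When the first size is the larger, the nonlinear term hides these movements. They are random and rough while $M$ is fixed and smooth, but the part that cannot be hidden turns out to be square summable.

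Univariate slope estimates were studied by Lai and Robbins (1981) and Wei (1985). Wei (1987) estimated the multivariate gradient by taking additional observations. For linear stochastic regression, Lai and Wei (1982) gave a general sufficient condition for consistency of least squares.

When $M$ is linear, $n^{1/2}(X_n-\theta)$ behaves like an Ornstein-Uhlenbeck process in the time $\log n$, and $\lambda<1/2$ is the explosive case. Basak and Lee (2008) proved consistency of least squares for such processes when the explosive roots are distinct. Nielsen (2008) and Phillips and Magdalinos (2013) showed that least squares fails in autoregressions having an explosive root with several eigenvectors. These results concern linear models and particular estimators.

For gains of order $n^{-a}$, $1/2<a<1$, the limiting covariance of the averaged iterates can be estimated consistently from one trajectory (Chen, Lee, Tong and Zhang, 2020). Belomestny, Naumov and Samsonov (2026), adapting a construction that they credit to Ni and Huo, give a lower bound of order $n^{-(1-a)/2}$ for that problem by comparing two linear regression functions. Our lower bound excludes convergence at any rate, and it holds on an open set of gradient matrices. It cannot be obtained by comparing two fixed regression functions, because any two with different gradients generate mutually singular laws (Theorem 2.1). We compare two mixtures instead. Ritov and Bickel (1990) used random nuisance functions for a similar purpose with independent observations.

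Assumptions and properties of the design are given in §2, and the main results in §3. The proofs occupy §4 and §5.

## §2. Assumptions and Design Properties

Relations between random quantities hold almost surely, and the constants in them may be random. A prime denotes a transpose and a dot a derivative. We put $t^A=\exp(A\log t)$ and $L_n=(\log\log n)^{1/2}$. The symbol $O(n^{a+})$ means $O(n^{a+\delta})$ for every $\delta>0$. Elsewhere $\delta$ is some positive number, which may change from line to line. Let $\mu=(\mu_1,\dots,\mu_p)$ list the eigenvalues of $A$ with multiplicity.

**A1.** Let $s>1$, and let $r$ be the largest integer less than $s$. Near its root $\theta$, $M$ has $r$ derivatives, and those of order $r$ are Hölder continuous with exponent $s-r$.

**A2.** $\lambda>0$.

**A3.** $X_n\to\theta$.

**A4.** The $\varepsilon_n$ are martingale differences for a filtration $\{\mathcal F_n\}$, and $X_1$ is $\mathcal F_0$-measurable. For some $\gamma>2$, $\sup_nE(|\varepsilon_n|^\gamma\mid\mathcal F_{n-1})<\infty$. Also $E(\varepsilon_n\varepsilon_n'\mid\mathcal F_{n-1})\to\Sigma$, a positive definite matrix.

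**A5.** If $\operatorname{Re}\mu_i\le1/2$ and $\mu_i=\alpha\cdot\mu$ for a vector $\alpha$ of nonnegative integers, then $\alpha$ is the $i$th unit vector.

Remarks: A5 is the nonresonance condition. It is vacuous when $\lambda>1/2$. Locally it excludes only finitely many algebraic relations, so among the matrices satisfying A2 it holds on an open set of full measure. We do not assume symmetry. Unlike Frees and Ruppert, we keep the gain matrix fixed and have no bias term in (1.1).

By the *normal case* we mean that $X_1$ is a constant and the $\varepsilon_n$ are independent $N(0,\Sigma)$. The law of the whole data sequence is then written $P_M$. Our first result shows that the gradient is always identifiable.

**Theorem 2.1**

Assume A1-A4. If a real function $g$ has a Hölder continuous derivative near $\theta$ and $\dot g(\theta)\ne0$, then $\sum g(X_n)^2=\infty$. Hence, in the normal case, $P_M$ and $P_{\tilde M}$ are mutually singular whenever $\tilde M$ satisfies A1 at $\theta$ with a gradient other than $B$.

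Call $\mu_i$ *slow* if $\operatorname{Re}\mu_i<1/2$, and *fast* otherwise. Under A5 the slow eigenvalues are simple. We describe $z\in R^p$ by its complex coordinates $z_i$ along the slow eigenvectors and by its real component $z^f$ in the invariant subspace of the fast eigenvalues. The restriction of $A$ to that subspace is $A_f$.

**Theorem 2.2**

Assume A1-A5 and (1.3), and put $\sigma=\min(s\lambda,1/2)$. There is a polynomial map $h$ with $h(\theta)=0$ and $\dot h(\theta)=I$ such that $Z_n=h(X_n)$ satisfies

$$Z_{ni}=W_i\,n^{-\mu_i}+O(n^{-\sigma+})\quad\text{for slow }\mu_i,\qquad Z_n^f=O(n^{-1/2}(\log n)^2). \tag{2.1}$$

Each $W_i$ is nonzero with probability one.

Remarks: Almost sure limits of this kind go back to Major and Révész (1973). Expansions in several powers of $n$ appear in Maulik, Roy and Sadhukhan (2024). What we need here is that no slow mode is missing.

## §3. Estimation of the Gradient

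For a polynomial $g$, let $|g|$ be the Euclidean norm of its coefficients. Choose constants $b_n\to\infty$ with $b_n=o((\log n)^{1/2})$. For each $j$, let $\hat M_j$ minimize $\sum_{k\le n}(Y_{kj}-g(X_k))^2$ over polynomials $g$ of degree at most $r$ with $|g|\le b_n$. Define $\hat B_n$ to be the gradient matrix of $(\hat M_1,\dots,\hat M_p)'$ at $X_n$.

**Theorem 3.1**

Assume A1-A5 and (1.3). Then

$$\hat B_n-B=O\big((b_n+L_n)(\log n)^{-1/2}\big),$$

and in particular $\hat B_n\to B$. If $s\le2$, then $\hat B_n$ equals the ordinary least-squares slope of Frees and Ruppert for all large $n$.

We now state the main result. The $C^s$ norm of a function is the sum of the suprema of its derivatives of orders $0,\dots,r$ and the Hölder constant of those of order $r$. Let $\mathcal M(B,\eta)$ consist of the functions $M(x)=Bx+R(x)$ such that $R(0)=0$, $\dot R(0)=0$, $R$ vanishes for $|x|\ge\eta$, and $R$ has $C^s$ norm at most $\eta$. If $B$ satisfies A2 and $\eta$ is small, each member has the unique root $0$, and the proof of Lemma 4.1 shows that A3 holds.

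**Theorem 3.2**

Consider the normal case. Let $B_0$ be any matrix such that the eigenvalues of $DB_0$ satisfy

$$0<s\lambda<\min(\Lambda,1/2).$$

Let $\Pi$ be the spectral projection of $DB_0$ for the eigenvalues with real part $\Lambda$. For any $a>0$, put $B_1=B_0+aD^{-1}\Pi$.

(i) For every $\eta>0$, there is no sequence of estimators that converges in probability to $\dot M(0)$ under every $M\in\mathcal M(B_0,\eta)\cup\mathcal M(B_1,\eta)$.

(ii) If $D$ and $B_0$ are symmetric and positive definite and $\Lambda\ge1/2$, this remains true when $M$ is also required to be the gradient of a strongly convex function.

Remarks: No uniformity in $M$ is asked of the estimators. The number $a$ may be as small or as large as we please. Since $|\det B_1|\ne|\det B_0|$, the matrix $B^{-1}\Sigma(B^{-1})'$, which determines the confidence ellipsoid of Frees and Ruppert, cannot be estimated consistently either.

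Together the two theorems give a necessary and sufficient condition.

**Corollary 3.1**

Consider the normal case and fix $s>1$. Let $\mathcal U$ be an open set of matrices satisfying A2 and A5. There is an estimator of $\dot M(\theta)$ that is consistent for every $M$ satisfying A1 and A3 with $\dot M(\theta)\in\mathcal U$ if and only if (1.3) holds throughout $\mathcal U$.

In particular, let $p\ge2$ and $c\ge0$, and let $\mathcal U$ consist of all matrices satisfying A5 and $\lambda>c$. Then a consistent estimator exists if and only if $c\ge1/(2s)$.

Remarks: For $p=1$, (1.3) always holds. For $D$ a multiple of $I$ and $B$ symmetric, $\Lambda/\lambda$ is the condition number of $B$. If it is less than $s$, every positive gain satisfies (1.3). Otherwise the gain must be large enough that $\lambda>1/(2s)$. For $s\le2$, the corollary says that the hyperplane fit is consistent on every such set $\mathcal U$ on which any estimator is.

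Finally, no amount of smoothness can replace A5.

**Theorem 3.3**

Consider the normal case with $p=2$, $D=\Sigma=I$ and $0<\lambda<1/4$. Put

$$M^*(x)=(\lambda x_1,\;2\lambda x_2)',\qquad M_w(x)=\big(\lambda x_1,\;(1-2\lambda)x_2-(1-4\lambda)wx_1^2\big)'.$$

Any estimator of the gradient that is consistent at every $M_w$, $w\in R$, converges in probability under $M^*$ to the incorrect value $\operatorname{diag}(\lambda,1-2\lambda)$.

## §4. Proof of Section 2 Results

We use three known facts.

**F1** (Wei, 1985, Lemma 2; Chow, 1965). Under A4, $\sum_{k\le n}\varepsilon_k=O(n^{1/2}L_n)$ and $\sum_{k\le n}|\varepsilon_k|^2=O(n)$.

**F2** (Lai and Wei, 1982, Lemma 1, with the unit vectors added as initial regressors). Under A4, if the vectors $x_k$ are $\mathcal F_{k-1}$-measurable, then for all $c$ and $n$,

$$\Big|\sum_{k\le n}(c'x_k)\varepsilon_k\Big|^2\le C\Big(|c|^2+\sum_{k\le n}|c'x_k|^2\Big)\log\Big(2+\sum_{k\le n}|x_k|^2\Big).$$

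**F3** (the Kabanov-Liptser-Shiryaev criterion; Shiryaev, 1996, Chapter VII, §6). Suppose that the conditional law of $Y_k$ given the past is $N(m_k,\Sigma_k)$ under $P$ and $N(\tilde m_k,\Sigma)$ under $\tilde P$, both nonsingular. If $\sum(|m_k-\tilde m_k|^2+|\Sigma_k-\Sigma|^2)$ is finite $P$-almost surely, then $P\ll\tilde P$. If it is infinite $P$-almost surely, the two laws are singular.

We begin with three lemmas, the first of which is deterministic.

**Lemma 4.1**

Suppose that $z_{k+1}=(I-k^{-1}H_k)z_k-k^{-1}w_k$ for large $k$, where $H_k\to H$ and $\sum_{j\le k}w_j=O(k^{1-\beta+})$ with $0<\beta<1$.

(a) If the eigenvalues of $H$ have real parts at least $a>0$, then $z_k=O(k^{-\min(a,\beta)+})$.

(b) If $H_k$ is a constant scalar $\nu$ with $0<\operatorname{Re}\nu<\beta$, then $z_k=Wk^{-\nu}+O(k^{-\beta+})$ for some $W$.

Proof: Summation by parts gives $t_k=\sum_{j\ge k}w_j/j=O(k^{-\beta+})$. The sequence $y_k=z_k-t_k$ satisfies

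$$y_{k+1}=(I-k^{-1}H_k)y_k-k^{-1}H_kt_k.$$

For each $\delta>0$ there is a norm in which $|I-k^{-1}H_k|\le1-(a-\delta)/k$ for large $k$. This gives (a). In case (b), the increments of $k^\nu y_k$ are $O(k^{\operatorname{Re}\nu-\beta-1+})$, and we sum them. ∎

Under A1-A4 we take $\theta=0$ without loss of generality. Since $DM(X_k)=(A+o(1))X_k$, part (a) gives

$$X_k=O(k^{-\min(\lambda,1/2)+}). \tag{4.1}$$

In the next two lemmas, $\{e_k\}$ is any sequence satisfying A4, with limiting covariance $Q$.

**Lemma 4.2**

Suppose that $Z_k=O(k^{-\delta})$ and that, for large $k$,

$$Z_{k+1}=Z_k-k^{-1}(v(Z_k)+e_k+d_k). \tag{4.2}$$

Here $v$ is $C^1$ near $0$, $v(0)=0$, $\dot v(z)=A+O(|z|^\delta)$, and $\sum_{k\le n}|d_k|=o(n^{1/2})$. Let $\Phi_t$ be the flow of $dz/dt=-v(z)$. Then for fixed $K$, uniformly in $m\le k\le Km$,

$$Z_k=\Phi_{\log(k/m)}(Z_m)-\zeta_{mk}+o(m^{-1/2}), \tag{4.3}$$

where

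$$\zeta_{mk}=\sum_{j=m}^{k-1}j^{-1}(k/j)^{-A}e_j=O(m^{-1/2}L_m).$$

Proof: The bound on $\zeta_{mk}$ follows from F1 by summation by parts. Put $\phi_k=\Phi_{\log(k/m)}(Z_m)$ and $\Delta_k=Z_k-\phi_k+\zeta_{mk}$, so that $\Delta_m=0$. We have

$$\begin{aligned}
\phi_{k+1}&=\phi_k-k^{-1}v(\phi_k)+O(m^{-2}),\\
\zeta_{m,k+1}&=(I-k^{-1}A)\zeta_{mk}+k^{-1}e_k+O(m^{-2}(1+|e_k|)),\\
v(Z_k)-v(\phi_k)&=(A+O(m^{-\delta}))(\Delta_k-\zeta_{mk}).
\end{aligned}$$

Therefore

$$|\Delta_{k+1}|\le(1+C/m)|\Delta_k|+Cm^{-1}\big(m^{-\delta}|\zeta_{mk}|+|d_k|+m^{-1}(1+|e_k|)\big).$$

Iteration and F1 give (4.3). ∎

We shall twice use the following *truncation*. Replace $e_j$ by an independent $N(0,Q)$ vector whenever its conditional $\gamma$th moment exceeds a constant $K$, or its conditional covariance is not at least $Q/2$. With probability tending to one as $K\to\infty$, only finitely many terms change. So, in proving an almost sure statement that is unaffected by finitely many terms, we may assume that the conditional $\gamma$th moments are bounded by a constant and that the conditional covariances are at least $Q/2$.

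The next argument is of the kind used to show that stochastic algorithms avoid unstable points; see Brandière and Duflo (1996).

**Lemma 4.3**

Let $c_{mj}$ be constant complex vectors such that $\sum_{j\ge m}|c_{mj}|^2$ has a finite positive limit as $m\to\infty$. Let $a_m$ be $\mathcal F_{m-1}$-measurable. Then $\xi_m=a_m-\sum_{j\ge m}c_{mj}'e_j$ tends to zero with probability zero.

Proof: After truncation, for large $m$,

$$E(|\xi_m|^2\mid\mathcal F_{m-1})\ge|a_m|^2+c,\qquad E(|\xi_m|^\gamma\mid\mathcal F_{m-1})\le C(|a_m|^2+c)^{\gamma/2},$$

with nonrandom $c,C>0$. The second bound follows from Burkholder's inequality. By the Paley-Zygmund inequality, there is a constant $\delta$ such that $G_m=\{|\xi_m|>\delta\}$ has conditional probability at least $\delta$.

Let $G=\{\xi_m\to0\}$. Since $P(G\mid\mathcal F_{m-1})\to1_G$ in mean,

$$P(G\cap G_m)=E\big[P(G\mid\mathcal F_{m-1})1_{G_m}\big]+o(1)\ge\delta P(G)+o(1).$$

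The left side tends to zero, so $P(G)=0$. ∎

**Proof of Theorem 2.1:** Apply Lemma 4.2 with $Z_k=X_k$, $v=DM$ and $e_k=D\varepsilon_k$. Expanding $g$ about $\phi_k$ gives

$$m^{-1/2}\sum_{k=m}^{2m}g(X_k)=a_m-m^{-1/2}\sum_{k=m}^{2m}\dot g(0)\zeta_{mk}+o(1),$$

with $a_m$ measurable for $\mathcal F_{m-1}$. The sum of the squared coefficients of the $e_j$ on the right tends to

$$\int_1^2\Big|t^{-1}\dot g(0)\int_t^2(u/t)^{-A}du\Big|^2dt>0.$$

If $\sum g(X_k)^2<\infty$, the left side tends to zero by the Cauchy-Schwarz inequality. By Lemma 4.3 this has probability zero. For the last assertion, take $g$ to be a suitable coordinate of $M-\tilde M$ and use F3. ∎

**Proof of Theorem 2.2:** Condition (1.3) leaves two cases:

$$\text{Case I: } s\lambda>1/2.\qquad\qquad\text{Case II: }\Lambda<s\lambda\le1/2.$$

Apply the Poincaré-Dulac theorem (Arnold, 1983, Chapter 5) to the Taylor polynomial of $DM$ of degree $r$. It gives a real polynomial map $h(x)=x+O(|x|^2)$ such that, with $z=h(x)$ and $x$ near $0$,

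$$\dot h(x)DM(x)=Az+G_0(z)+G_1(z).$$

Here $G_1(z)=O(|z|^s)$ and $\dot G_1(z)=O(|z|^{s-1})$. In Jordan coordinates, the $j$th component of the polynomial $G_0$ contains only monomials $z^\alpha$ with $|\alpha|\ge2$ and $\alpha\cdot\mu=\mu_j$. By A5, this component vanishes unless $\operatorname{Re}\mu_j>1/2$.

Put $e_k=\dot h(X_k)D\varepsilon_k$ if $|X_k|\le1$, and $e_k=D\varepsilon_k$ otherwise. This sequence satisfies A4 with $Q=D\Sigma D'$. By Taylor's formula, for large $k$,

$$Z_{k+1}=Z_k-k^{-1}\big(AZ_k+G_0(Z_k)+G_1(Z_k)+e_k+O(k^{-1}|Y_k|^2)\big).$$

By F1, $\sum_{k\le n}k^{-1}|Y_k|^2=O(\log n)$. By (4.1), $G_1(Z_k)$ is $O(k^{-1/2-\delta})$ in Case I and $O(k^{-s\lambda+})$ in Case II. Lemma 4.1(b), with $\beta=\sigma$, now gives the first part of (2.1).

In Case I it follows that $G_0(Z_k)=O(k^{-1/2-\delta})+O(|Z_k||Z_k^f|)$. Absorb the last term into $H_k$ in Lemma 4.1(a). This gives $Z_k^f=O(k^{-1/2+})$, and hence $G_0(Z_k)=O(k^{-1/2-\delta})$. Thus (4.2) holds with $v(z)=Az$. By (4.3), the vectors $y_l=2^{l/2}Z^f_{2^l}$ satisfy

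$$y_{l+1}=2^{I/2-A_f}y_l+O(L_{2^l}).$$

The powers of this matrix are bounded, because eigenvalues with real part $1/2$ are simple. So $y_l=O(l^2)$, and (4.3) gives the second part of (2.1).

In Case II there are no fast eigenvalues, $G_0=0$, and (4.2) holds with $v(z)=Az+G_1(z)$.

It remains to prove that $W_i\neq0$. We use the classical linearizing map (compare Sternberg, 1957)

$$\omega(z)=\lim_{t\to\infty}e^{At}\Phi_t(z).$$

In Case I it is the identity. In Case II, for any small $\delta$ and all $z$ near $0$, both $|\Phi_t(z)|/|z|$ and $|\partial_z\Phi_t(z)|$ are $O(e^{-(\lambda-\delta)t})$. Hence

$$\frac{d}{dt}\,e^{At}\partial_z\Phi_t=-e^{At}\dot G_1(\Phi_t)\,\partial_z\Phi_t=O\big(|z|^{s-1}e^{(\Lambda+\delta-s(\lambda-\delta))t}\big),$$

which is integrable since $\Lambda<s\lambda$. In both cases, therefore, $\omega$ is $C^1$ near $0$, $\omega(0)=0$, and

$$\dot\omega(z)=I+O(|z|^{s-1}),\qquad\omega\circ\Phi_t=e^{-At}\omega,\qquad k^{\mu_i}\omega_i(Z_k)\to W_i.$$

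Applying $\omega_i$ to (4.3) with $k=2m$ gives

$$(2m)^{\mu_i}\omega_i(Z_{2m})=m^{\mu_i}\omega_i(Z_m)-\sum_{j=m}^{2m-1}j^{\mu_i-1}e_{ji}+o(m^{\operatorname{Re}\mu_i-1/2}).$$

Add these relations for $m,2m,4m,\dots$ to get

$$m^{1/2-\mu_i}W_i=m^{1/2}\omega_i(Z_m)-m^{1/2-\mu_i}\sum_{j\ge m}j^{\mu_i-1}e_{ji}+o(1).$$

Lemma 4.3 shows that $P(W_i=0)=0$. ∎

## §5. Proof of Section 3 Results

For a sequence $x$, write $\|x\|_n^2=\sum_{k\le n}|x_k|^2$. For a function $g$, let $\|g\|_n$ be this norm of the sequence $g(X_k)$. Theorem 3.1 rests on the following lemma.

**Lemma 5.1**

Assume A1-A5 and $s\lambda>1/2$. For all large $n$ and all real polynomials $g$ of degree at most $r$,

$$|g(0)|+|\dot g(0)|\le C(\log n)^{-1/2}(\|g\|_n+|g|),\qquad\Big|\sum_{k\le n}g(X_k)\varepsilon_k\Big|\le CL_n(\|g\|_n+|g|).$$

Proof: *Step 1: a decomposition.* Expand $g\circ h^{-1}$ to degree $r$ and evaluate it at $Z_k$. Its linear part is that of $g$, say $\sum_ia_iz_i+a_f'z^f$. Replace each monomial $Z_k^\alpha$ that involves only slow coordinates and has $\operatorname{Re}(\alpha\cdot\mu)\le1/2$ by $W^\alpha k^{-\alpha\cdot\mu}$. Collecting equal exponents, we get $g(X_k)=S_k+T_k+N_k$, where $N_k$ is the remainder and

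$$S_k=\sum_{\operatorname{Re}\nu<1/2}c_\nu k^{-\nu},\qquad T_k=\sum_{\operatorname{Re}\nu=1/2}c_\nu k^{-\nu}+a_f'Z_k^f.$$

These sequences are real, $\nu$ ranges over a fixed finite set, and all coefficients are $O(|g|)$. We have $c_0=g(0)$, and A5 gives $c_{\mu_i}=a_iW_i$.

The functions $u^{-\nu}$ with $\operatorname{Re}\nu<1/2$ are linearly independent in $L^2(0,1)$. Convergence of Riemann sums therefore shows that

$$\|S\|_n^2\asymp\sum_{\operatorname{Re}\nu<1/2}|c_\nu|^2n^{1-2\operatorname{Re}\nu}. \tag{5.1}$$

Since every $W_i\ne0$,

$$|g(0)|+\sum_i|a_i|\le Cn^{-\delta}\|S\|_n. \tag{5.2}$$

Summation by parts with F1 and (5.1) gives the first bound below. The second follows from F2 and (2.1):

$$\Big|\sum_{k\le n}S_k\varepsilon_k\Big|\le CL_n\|S\|_n,\qquad\Big|\sum_{k\le n}T_k\varepsilon_k\Big|\le CL_n(\|T\|_n+|g|). \tag{5.3}$$

The remainder $N$ is a combination, with coefficients $O(|g|)$, of finitely many fixed sequences of two kinds. The first kind are the Taylor remainders and the nonlinear monomials that were not replaced. They are predictable and $O(k^{-1/2-\delta})$, so by F2 their sums against $\varepsilon_k$ are bounded. The second kind are the differences

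$$\Delta_k=Z_k^\alpha-W^\alpha k^{-\nu}=O(k^{-1/2-(|\alpha|-1)\lambda+}),\qquad\nu=\alpha\cdot\mu,\quad|\alpha|\ge1.$$

These are not predictable. With $m$ the largest power of $2$ not exceeding $k$, write

$$\Delta_k=\big[Z_k^\alpha-(k/m)^{-\nu}Z_m^\alpha\big]+(k/m)^{-\nu}\Delta_m.$$

The bracket is predictable and obeys the same bound as $\Delta_k$, so F2 applies to it. By F1, the last term contributes $O(|\Delta_m|m^{1/2}L_m)$ to $\sum\Delta_k\varepsilon_k$ on each dyadic block. Thus $\|\Delta\|_n$ and $\sum_{k\le n}\Delta_k\varepsilon_k$ are $O(1)$ if $|\alpha|\ge2$, and $O(n^{0+})$ if $|\alpha|=1$. In the latter case the coefficient is one of the $a_i$, and (5.2) applies. Hence

$$\|N\|_n+\Big|\sum_{k\le n}N_k\varepsilon_k\Big|\le C|g|+o(1)\|S\|_n. \tag{5.4}$$

*Step 2: the fast coefficients.* Let $\mathcal K$ be the set of smooth complex functions $\varphi$, with compact support in $(0,1)$, that integrate to zero against $u^{-A_f}$ and against each $u^{-\nu}$ occurring in $T$. Put

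$$I_n(\varphi,x)=n^{-1/2}\sum_k\varphi(k/n)x_k.$$

For $\varphi\in\mathcal K$, approximation of sums by integrals gives

$$I_n(\varphi,T)=a_f'I_n(\varphi,Z^f)+O(|g|/n). \tag{5.5}$$

Insert (4.3), with $v(z)=Az$ and with $m/n$ near a fixed positive number below the support of $\varphi$. The term containing $Z_m$ is negligible because $\varphi\in\mathcal K$. Changing the order of summation in the other term gives

$$I_n(\varphi,Z^f)=-n^{-1/2}\sum_j\Psi(j/n)e_j^f+o(1)=O(L_n), \tag{5.6}$$

where

$$\Psi(t)=t^{-1}\int_t^1\varphi(u)(u/t)^{-A_f}du.$$

The function $\Psi$ is smooth and vanishes outside the smallest interval containing the support of $\varphi$.

Take a real $\varphi\ne0$ in $\mathcal K$ supported in $(1/2,1)$. If $c'\Psi\equiv0$, differentiation of $c'\int_t^1\varphi(u)u^{-A_f}du$ shows that $c=0$. So $\int\Psi\Psi'$ is positive definite.

For $n=2^l$, the normalized sums in (5.6) involve disjoint blocks and are martingale differences in $l$. After truncation they have bounded $\gamma$th moments, and their conditional covariances are eventually bounded below. The martingale strong law, applied to their outer products, gives

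$$\sum_{2^l\le n}|a_f'I_{2^l}(\varphi,Z^f)|^2\ge C^{-1}|a_f|^2\log n$$

for all large $n$ and all $a_f$. By the Cauchy-Schwarz inequality, $\sum_{2^l\le n}|I_{2^l}(\varphi,T)|^2\le C\|T\|_n^2$. With (5.5), this yields

$$|a_f|\le C(\log n)^{-1/2}(\|T\|_n+|g|). \tag{5.7}$$

*Step 3: $S$ and $T$ do not cancel.* The set $\mathcal K$ is dense in $L^2(0,1)$. Indeed, a function annihilating $\mathcal K$ is a finite combination of terms $u^{-\nu}(\log u)^j$ with $\operatorname{Re}\nu\ge1/2$, and no such combination other than zero is square integrable.

Given $\delta$, choose for each exponent $\nu$ in $S$ a function $\varphi_\nu\in\mathcal K$ within $\delta$ of $u^{-\nu}$ in $L^2$. By (5.1), for large $n$,

$$\Big|\sum_{k\le n}S_kT_k\Big|\le C\|S\|_n\big(\delta\|T\|_n+\max_\nu|I_n(\varphi_\nu,T)|\big),$$

where $C$ does not depend on $\delta$. By (5.5)-(5.7), the maximum is $o(1)(\|T\|_n+|g|)$. For small $\delta$, the right side is thus eventually at most $\frac12\|S\|_n(\|T\|_n+|g|)$. It follows that $\|S\|_n+\|T\|_n\le C(\|S+T\|_n+|g|)$. By (5.4),

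$$\|S\|_n+\|T\|_n\le C(\|g\|_n+|g|).$$

The lemma now follows from (5.2), (5.3), (5.4) and (5.7). ∎

**Proof of Theorem 3.1:** Fix a coordinate $j$. Let $q$ be the Taylor polynomial of $M_j$ of degree $r$, and put $g=\hat M_j-q$. Then $|g|=O(b_n)$, also after the origin is moved to $\theta$. For large $n$, $q$ is admissible in the minimization, so

$$\|g\|_n^2\le2\Big|\sum_{k\le n}g(X_k)\varepsilon_{kj}\Big|+2\|g\|_n\|M_j-q\|_n. \tag{5.8}$$

In Case I, $\|M_j-q\|_n=O(1)$ by (4.1). Lemma 5.1 and (5.8) give $\|g\|_n=O(b_n+L_n)$. Hence $|g(0)|+|\dot g(0)|=O((b_n+L_n)(\log n)^{-1/2})$.

In Case II, $\|M_j-q\|_n=O(n^{1/2-s\lambda+})$. By F2 and (5.8), $\|g\|_n$ obeys the same bound. By (2.1),

$$g(X_k)=\sum_{\operatorname{Re}\nu<s\lambda}c_\nu k^{-\nu}+O(|g|k^{-s\lambda+}),$$

with $c_0=g(0)$ and $c_{\mu_i}=a_iW_i$ as before. Relation (5.1) applies to this sum and gives $|g(0)|+|\dot g(0)|=O(n^{\Lambda-s\lambda+})$.

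In both cases, evaluating the derivative at $X_n$ instead of $0$ adds $O(b_n|X_n|)=O(n^{-\delta})$. This proves the rate.

If $s\le2$, then $r=1$, and we have shown that all coefficients of every minimizer converge. The constraint is then eventually inactive, so the minimizer is the ordinary least-squares fit. ∎

For Theorem 3.2 we need a fact about Gaussian sequences. The Cameron-Martin space of a Gaussian sequence $V$ consists of the sequences $v$ for which, with some constant $C$, $\ell(v)^2\le C\operatorname{Var}\ell(V)$ for all finite linear combinations $\ell$ of coordinates. If $V$ is an affine image of another Gaussian element, this space contains the image, under the linear part, of that element's Cameron-Martin space. We refer to Bogachev (1998) for this fact and for the theorems of Fernique and Feldman-Hájek.

**Lemma 5.2**

Let $V^0$ and $V^1$ be jointly Gaussian sequences, each with nonsingular finite-dimensional distributions. If $z=V^1-V^0$ lies almost surely in both Cameron-Martin spaces, then $V^0$ and $V^1$ have equivalent laws.

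Proof: By the Gram-Schmidt process, choose a basis $\ell_1,\ell_2,\dots$ of the finite linear combinations such that the $\ell_j(V^0)$ are uncorrelated with variance one. By hypothesis $\sum\ell_j(z)^2<\infty$. Since $z$ is Gaussian, Fernique's theorem gives $\sum E\ell_j(z)^2<\infty$. In particular, the means of $(\ell_j(V^0))$ and $(\ell_j(V^1))$ differ by a square summable sequence.

The covariance matrix of $(\ell_j(V^1))$ is $I+K+K'+K_1$. Here $K_1$ is the covariance of $(\ell_j(z))$, which has finite trace, and $K_{ij}=\operatorname{Cov}(\ell_i(V^0),\ell_j(z))$. By Bessel's inequality,

$$\sum_{i,j}K_{ij}^2\le\sum_j\operatorname{Var}\ell_j(z)<\infty.$$

So the covariance differs from $I$ by a Hilbert-Schmidt operator. In particular $\operatorname{Var}\ell(V^1)\le C\operatorname{Var}\ell(V^0)$ for all $\ell$. Exchanging $V^0$ and $V^1$ gives the reverse bound, so the covariance has a bounded inverse. These are the Feldman-Hájek conditions for equivalence. ∎

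**Proof of Theorem 3.2:** Let $E$ be the range of $\Pi$, and let $H_i$ be the restriction of $DB_i$ to $E$. Then $H_1=H_0+aI$. Put $e_k=D\varepsilon_k$. Fix numbers $b$ and $c$ and an integer $J$ with

$$s\lambda<b<c<\min(\Lambda,1/2),\qquad J>b/\lambda+3.$$

*Step 1: two random regression functions.* Choose an eigenvalue $\nu$ of $DB_0$ with real part $\lambda$, and a complex linear functional $u\ne0$ with $u(DB_0x)=\nu u(x)$. Since $\lambda<\Lambda$, $u$ vanishes on $E$. Define the clock

$$\tau(x)=-\lambda^{-1}\log|u(x)|.$$

Let $e^{bt}F(t)$ be the $J$-fold integral of a standard Brownian motion in $E$, independent of the errors, with $F(t)=0$ for $t\le0$. The derivatives of $F$ of orders $0,\dots,J$ are bounded by $e^{-bt}$ times a polynomial. For $i=0,1$, put

$$M_i^F(x)=B_ix+D^{-1}\rho_i(x),\qquad\rho_i(x)=-(\dot F+H_iF)(\tau(x)),$$

with $\rho_i(x)=0$ where $u(x)=0$. We shall show that the two mixtures $\bar P_i$, obtained by averaging $P_{M_i^F}$ over $F$, are equivalent.

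Run both experiments with the same $F$ and the same errors. The component $(I-\Pi)X_k$ is the same in both. It follows a linear recursion not involving $F$, and it tends to zero. By Lemma 4.1(b), $u(X_k)=Wk^{-\nu}+O(k^{-1/2+})$. The limit $W$ is Gaussian and not constant, so $W\ne0$. With $t_0=-\lambda^{-1}\log|W|$,

$$\tau_k:=\tau(X_k)=\log k+t_0+O(k^{\lambda-1/2+}). \tag{5.9}$$

Let $V^i_k$ be the value of $\Pi X_k$ in experiment $i$. For a sequence $v$ in $E$, define

$$(\mathcal L_iv)_k=k(v_{k+1}-v_k)+H_iv_k.$$

Then (1.2) becomes

$$(\mathcal L_iV^i)_k=(\dot F+H_iF)(\tau_k)-\Pi e_k,\qquad V_1^i=\Pi X_1. \tag{5.10}$$

Let $\mathcal G$ be the $\sigma$-field generated by the whole sequence $(I-\Pi)X_k$, or equivalently by the sequence $(I-\Pi)e_k$. Given $\mathcal G$, the $\tau_k$ are constants, and the $\Pi e_k$ are independent normal vectors with a common nonsingular covariance on $E$. Thus $(V^0_k)_{k\ge2}$ and $(V^1_k)_{k\ge2}$ are conditionally jointly Gaussian, each with nonsingular finite-dimensional distributions.

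*Step 2: the Cameron-Martin spaces.* Let $\mathcal S$ be the class of smooth functions $g:R\to E$ whose derivatives of orders $0,\dots,J+1$ are $O(e^{-b^*t})$ as $t\to\infty$, for some $b^*>b$. Call a sequence *smoothable* if it is the sum of $g(\log k)$, with $g\in\mathcal S$, and a square summable sequence.

We claim that if $v_1=0$ and $\mathcal L_iv$ is smoothable, then $v$ lies in the conditional Cameron-Martin space of $V^i$.

To see this, take the corresponding $g$ and solve $\dot f(t)+H_if(t)=g(t-t_0)$. The eigenvalues of $H_i$ have real parts greater than $b$, so $f\in\mathcal S$. Multiply $f$ by a smooth function equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. The derivative of order $J+1$ of $e^{bt}f(t)$ is square integrable, so $f$ now lies in the Cameron-Martin space of $F$. By (5.9),

$$(\dot f+H_if)(\tau_k)=g(\log k)+O(k^{-b+\lambda-1/2+}).$$

The error is square summable because $b>\lambda$. Hence $\mathcal L_iv$ equals $(\dot f+H_if)(\tau_k)$ plus a square summable sequence. Such a sequence lies in the conditional Cameron-Martin space of $(\Pi e_k)$. The claim follows from (5.10).

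*Step 3: the fluctuations are smoothable.* Put $y_k^i=V_k^i-F(\log k+t_0)$. By (5.9), (5.10) and Taylor's formula,

$$(\mathcal L_iy^i)_k=-\Pi e_k+d_k^i,\qquad d_k^i=O(k^{-1/2-\delta}). \tag{5.11}$$

Lemma 4.1(a) gives $y_k^i=O(k^{-c})$. In particular, $V_k^i=O(k^{-b+})$ and $X_k\to0$.

Choose $\kappa>0$ with $(J+1)\kappa<c-b$. Let $\chi$ be a smooth function supported in $[-1,1]$ whose integer translates sum to one. Put $m_j=\lfloor(j-1)^{1/\kappa}\rfloor$ and

$$g_i(t)=\sum_{j\ge2}\chi(e^{\kappa t}-j)\,(e^t/m_j)^{-H_i}\,y^i_{m_j}.$$

At most two terms are nonzero at each $t$. The derivative of order $l$ is $O(e^{(l\kappa-c)t})$, so $g_i\in\mathcal S$.

If $\chi(k^\kappa-j)\ne0$, then $0\le k-m_j=O(k^{1-\kappa})$. Since $I-l^{-1}H_i=((l+1)/l)^{-H_i}+O(l^{-2})$, iteration of (5.11) gives

$$y_k^i-(k/m_j)^{-H_i}y^i_{m_j}=-\sum_{l=m_j}^{k-1}l^{-1}\big(k/(l+1)\big)^{-H_i}\Pi e_l+O(k^{-1/2-\delta}).$$

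The sum on the right has second moment $O(k^{-1-\kappa})$, which is summable in $k$. Therefore $\sum_k|y_k^i-g_i(\log k)|^2<\infty$, and $y^i$ is smoothable.

*Step 4: the mixtures are equivalent.* The difference $z=V^1-V^0=y^1-y^0$ has $z_1=0$. By (5.11),

$$\mathcal L_0z=-ay^1+d^1-d^0,\qquad\mathcal L_1z=-ay^0+d^1-d^0.$$

Both sequences are smoothable by Step 3. By Step 2 and Fubini's theorem, Lemma 5.2 applies given $\mathcal G$, for almost every value of the conditioning sequence. The conditional laws of $V^0$ and $V^1$ are thus equivalent. The conditioning sequence has the same law in both experiments, and the $X_k$ determine the $Y_k$. Hence $\bar P_0$ and $\bar P_1$ are equivalent.

*Step 5: reduction to $\mathcal M(B_i,\eta)$.* Choose a noninteger $s^*$ with $s<s^*<b/\lambda$. Where $u\ne0$, the derivatives of $\tau$ of order $j\ge1$ are $O(|u|^{-j})$. Hence the derivatives of $\rho_i$ of order $j\le J-1$ are bounded by $C|u(x)|^{s^*-j}$.

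These bounds imply that $\rho_i$ is of class $C^{s^*}$, with $\rho_i(0)=0$ and $\dot\rho_i(0)=0$. For the Hölder condition, use the mean value theorem when two points are close relative to their distance from $\{u=0\}$, and use the bound itself otherwise.

The bounds are unchanged when $\rho_i(x)$ is replaced by $\epsilon^{-s^*}\rho_i(\epsilon x)$. Let $\chi_0$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. By scaling, $\chi_0(|x|/\epsilon)\rho_i(x)$ has $C^s$ norm $O(\epsilon^{s^*-s})$. So, for small $\epsilon$ depending on $F$,

$$\tilde M_i^F(x)=B_ix+\chi_0(|x|/\epsilon)D^{-1}\rho_i(x)$$

belongs to $\mathcal M(B_i,\eta)$. Under $P_{M_i^F}$ we have $X_k\to0$, so $\tilde M_i^F(X_k)=M_i^F(X_k)$ for all large $k$. By F3, for almost every $F$,

$$P_{M_i^F}\ll P_{\tilde M_i^F}. \tag{5.12}$$

Suppose that an estimator were consistent on both classes. By (5.12), it would converge to $B_i$ in $P_{M_i^F}$-probability for almost every $F$. By dominated convergence, it would converge to $B_i$ in $\bar P_i$-probability. This is impossible, since the mixtures are equivalent and $B_0\ne B_1$. This proves (i).

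*Step 6: gradients of convex functions.* Under the assumptions of (ii), $DB_0$ is self-adjoint for the inner product $x'D^{-1}y$. Hence $D^{-1}\Pi$ is symmetric and nonnegative definite, and $B_1$ is symmetric and positive definite. Since $\Lambda\ge1/2>\lambda$, we may choose $b$ so that also $2b-\lambda>1/2$. Put

$$\psi_i(x)=\chi_0\big(|\Pi x|/|u(x)|\big)\,(\Pi x)'D^{-1}\rho_i(x),$$

with $\psi_i=0$ where $u=0$. Its derivatives of order $j\le J-1$ are bounded by $C|u(x)|^{s^*+1-j}$. Redefine $\tilde M_i^F$ as the gradient of

$$\tfrac12x'B_ix+\chi_0(|x|/\epsilon)\psi_i(x).$$

As in Step 5, for small $\epsilon$ this function is strongly convex and $\tilde M_i^F\in\mathcal M(B_i,\eta)$.

Under $P_{M_i^F}$ we have $X_k\to0$ and $|\Pi X_k|/|u(X_k)|\to0$, so both cutoffs eventually equal one near $X_k$. Since $\Pi'D^{-1}\rho_i=D^{-1}\rho_i$,

$$\tilde M_i^F(X_k)-M_i^F(X_k)=O\big(|\Pi X_k|\,|\dot\rho_i(X_k)|\big)=O(k^{\lambda-2b+}).$$

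This is square summable. So (5.12) holds again, and (ii) follows as before. ∎

**Proof of Corollary 3.1:** Sufficiency is Theorem 3.1. Suppose that $s\lambda\le\min(\Lambda,1/2)$ at some $B\in\mathcal U$. The matrix $B_0=B-tD^{-1}$ has both $\lambda$ and $\Lambda$ reduced by $t$. Since $s>1$, it satisfies the strict inequality of Theorem 3.2 for small $t>0$. For small $t$ and $a$, both $B_0$ and $B_1$ lie in $\mathcal U$, and Theorem 3.2 applies.

For the last assertion, $c\ge1/(2s)$ implies (1.3). If $c<1/(2s)$, take $DB=\operatorname{diag}(\lambda,1,\dots,1)$ with $c<\lambda<1/(2s)$. This matrix satisfies A5 and violates (1.3). ∎

**Proof of Theorem 3.3:** Write $X_k=(U_k,V_k)'$ and $\nu=2\lambda$. The sequence $U$ has the same law under $M^*$ and under every $M_w$. It satisfies $U_k=Wk^{-\lambda}+O(k^{-1/2+})$ with $W\ne0$.

Choose $\pi_k$ with $\pi_{k+1}=(1-\nu/k)\pi_k$ and $\pi_k=k^{-\nu}(1+O(1/k))$. Under $M^*$, the limit $W^*=\lim V_k/\pi_k$ is a nondegenerate normal variable independent of $U$, and

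$$V_k-\pi_kW^*=\sum_{j\ge k}\frac{\pi_k}{j\pi_{j+1}}\,\varepsilon_{j2}.$$

Representations of this kind, in terms of future errors, are used by Nielsen (2008) and Phillips and Magdalinos (2013). The sum is independent of the past. It has variance $(1+O(1/k))/((1-2\nu)k)$, and its covariance with $\varepsilon_{k2}$ is $1/(k-\nu)$.

Condition on the whole sequence $U$, on $W^*$, and on $V_1,\dots,V_k$. Then $Y_{k2}$ is normal with positive variance $1+O(1/k)$ and mean

$$\nu V_k+(1-2\nu)(V_k-W^*k^{-\nu})+O(1/k).$$

Put $w=W^*/W^2$. Then $wU_k^2=W^*k^{-\nu}+O(k^{-1/2-\lambda+})$. So the mean above differs from the second coordinate of $M_w(X_k)$ by a square summable sequence. By F3, the law of $V$ given $U$ and $W^*$ is absolutely continuous with respect to its law under $M_w$ given $U$.

Given $U$, the variable $w$ has a density. By Fubini's theorem, $P_{M^*}$ is therefore absolutely continuous with respect to the mixture of the $P_{M_w}$ over a standard normal $w$. An estimator consistent at every $M_w$ converges in probability to $\operatorname{diag}(\lambda,1-2\lambda)$ under this mixture, and hence also under $M^*$. ∎

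## §6. Concluding Remarks

Separating estimation from design repairs a gain that is moderately too small, and additional smoothness widens the range of gains that can be repaired. Beyond the threshold (1.3), the design still converges to the root, and two fixed regression functions with different gradients can still be told apart. Yet no analysis of the data recovers the gradient over the smoothness class. An experimenter who needs the gradient of an ill-conditioned system should therefore err toward a large gain, or take additional observations as in Wei (1987).

We have not studied classes confined to the boundary $s\lambda=\min(\Lambda,1/2)$; Corollary 3.1 shows only that estimation fails on every neighborhood of a boundary point. We do not claim that the rate in Theorem 3.1 is optimal. It would also be of interest to find the corresponding thresholds for higher derivatives of $M$ at the root.

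## References

Arnold, V. I. (1983). *Geometrical Methods in the Theory of Ordinary Differential Equations.* Springer, New York.

Basak, G. K. and Lee, P. (2008). Asymptotic properties of an estimator of the drift coefficients of multidimensional Ornstein-Uhlenbeck processes that are not necessarily stable. arXiv:0805.4535.

Belomestny, D., Naumov, A. and Samsonov, S. (2026). Lower bounds on inference complexity for Polyak-Ruppert averaged stochastic gradient descent. arXiv:2611.01155.

Bogachev, V. I. (1998). *Gaussian Measures.* American Mathematical Society, Providence.

Brandière, O. and Duflo, M. (1996). Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. H. Poincaré Probab. Statist.* 32, 395-427.

Chen, X., Lee, J. D., Tong, X. T. and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. *Ann. Statist.* 48, 251-273.

Chow, Y. S. (1965). Local convergence of martingales and the law of large numbers. *Ann. Math. Statist.* 36, 552-558.

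Frees, E. W. and Ruppert, D. (1986). Estimation following a Robbins-Monro designed experiment. Technical report.

Lai, T. L. and Robbins, H. (1981). Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes. *Z. Wahrsch. verw. Gebiete* 56, 329-360.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10, 154-166.

Major, P. and Révész, P. (1973). A limit theorem for the Robbins-Monro approximation. *Z. Wahrsch. verw. Gebiete* 27, 79-86.

Maulik, K., Roy, P. and Sadhukhan, T. (2024). Asymptotic properties of generalized elephant random walks. arXiv:2406.19383.

Nielsen, B. (2008). Singular vector autoregressions with deterministic terms: strong consistency and lag order determination. Discussion paper, Nuffield College, Oxford.

Phillips, P. C. B. and Magdalinos, T. (2013). Inconsistent VAR regression with common explosive roots. *Econometric Theory* 29, 808-837.

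Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18, 925-938.

Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* 22, 400-407.

Shiryaev, A. N. (1996). *Probability,* 2nd ed. Springer, New York.

Sternberg, S. (1957). Local contractions and a theorem of Poincaré. *Amer. J. Math.* 79, 809-824.

Wei, C. Z. (1985). Asymptotic properties of least-squares estimates in stochastic regression models. *Ann. Statist.* 13, 1498-1508.

Wei, C. Z. (1987). Multivariate adaptive stochastic approximation. *Ann. Statist.* 15, 1115-1130.
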